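# NECESSARY AND SUFFICIENT CONDITIONS OF ATTAINABILITY FOR FLOWS OF WEALTH DISTRIBUTIONS WITH POSITIVE DENSITIES

Claude

*Autonomous unpublished manuscript*

We ask which families of one-date distributions a self-financing wealth process can have when no moment of the portfolio is required to be finite, as in Bahlali's cash flow valuation model. Among families with positive densities on the real line, they are exactly the families of Itô processes with arbitrary drift. Among families with full support, continuous local martingales have the same ones as semimartingales that are continuous in probability. Both results are in the weak formulation. Under smoothness and integrability assumptions, the portfolio can be taken to be a feedback adapted to the Brownian filtration. We apply this to the cash flow valuation problem.

*Key words and phrases:* wealth process, marginal distributions, strict local martingale, Kellerer's theorem, mimicking theorem, admissible strategy.

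**1. Introduction.** We study the wealth equation

$$dx_t=(r_tx_t+\rho_tu_t)\,dt+\sigma_tu_t\,dW_t, \tag{1}$$

which is the forward part of the cash flow valuation model of Bahlali [1, Section 8]. The general theory of [1] bounds the moments of the control. In the application (Definition 2 of [1]), that bound is replaced by a condition on the payouts and by

$$\mathbf E\int_0^T|x_t|^2\,dt<\infty. \tag{2}$$

Condition (2) involves only the laws of the wealth at single dates. This raises a question: which *flows* $(\mu_t)_{0\le t\le T}$ of such laws does (1) produce, when nothing is asked of $u$ beyond the existence of the integral?

For martingales, the corresponding question was settled by Kellerer [15]: the laws must increase in the convex order. Lowther [16], [17] obtained continuous martingales for weakly continuous flows with connected supports. Dupire's formula [6] gives their volatility in regular cases, and a regularized multidimensional version of Kellerer's theorem is proved in [20]. Gyöngy [11] and Brunick and Shreve [3] mimic the marginals of an Itô process by a diffusion, whose drift is a conditional expectation of the original drift. For wealth processes, the distribution at one date has been studied in [7], [10], [19].

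It is classical that unrestricted portfolios include doubling strategies and can produce any terminal value [5], [12]. The mean of a strict local martingale is studied in [9], and its effect on Dupire's equation in [8]. It is also classical that a driftless diffusion with squared volatility $1/p$ has the stationary density $p$; see [18] for the martingale property of such diffusions. We know of no earlier description of entire flows outside the convex order.

Our results are the following.

- Suppose that $\mu_t$ is equivalent to Lebesgue measure for almost every $t$. Then $(\mu_t)$ is the flow of a wealth process if and only if it is the flow of an Itô process with arbitrary drift (Theorem 2). We also give an equivalent condition on the flow itself. With a random initial wealth, every jointly continuous positive density qualifies.
- For smooth positive densities starting from a point, with bounded second moments and an integrable bound on the time derivative of the put function, there is a feedback strategy adapted to $W$ (Theorem 3).
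- Suppose only that $\mu_t$ has full support for $t>0$. Then $(\mu_t)$ is the flow of a continuous local martingale if and only if it is the flow of a semimartingale that is continuous in probability (Theorem 4).
- In $\mathbf R^n$, every Itô process with positive densities has the marginals of an Itô process without drift (Theorem 5).

In Theorems 2, 4 and 5 the probability space is part of the solution. We do not claim that these processes are adapted to a given Brownian motion.

The main idea is that a function of time alone can be added to the numerator of Dupire's formula without changing the Fokker–Planck equation. A large enough function makes the numerator positive, and the risk premium is then absorbed by a Volterra equation. A decomposition of the underlying probability removes all integrability assumptions.

Section 2 fixes the notation and Section 3 contains four lemmas. Sections 4 and 5 give the necessary and the sufficient conditions. Section 6 treats the Brownian filtration, and Section 7 the model without risk premium. Section 8 returns to the problem of [1].

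**2. Formulation of the problem.** Fix $T>0$. All filtrations satisfy the usual conditions. As in [1], the functions $r,\rho,\sigma$ are deterministic and bounded, and $\sigma$ is bounded below by a positive constant. Put $R_t=\exp\int_0^tr_s\,ds$ and $\theta=|\rho|/\sigma$. Multiplying $dW$ and $u$ by the sign of $\rho$ (taken as $1$ where $\rho=0$) does not change the filtration. After this change, $X=x/R$ and $\alpha=\sigma u/R$ satisfy

$$X_t=X_0+\int_0^t\alpha_s\,(dW_s+\theta_s\,ds). \tag{3}$$

**Definition 1.** A *wealth process* is a process of the form (3) on a filtered probability space carrying a Brownian motion $W$, where $\alpha$ is progressively measurable and $\int_0^T\alpha_t^2\,dt<\infty$ a.s.

An *Itô process* is a continuous semimartingale whose bracket and finite variation part are absolutely continuous in time. No moments are assumed. We call $X$ a local martingale when $X-X_0$ is one.

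A *flow* is a weakly continuous family $\mu=(\mu_t)_{0\le t\le T}$ of probability measures. A process *has the flow* $\mu$ if its law at each date $t$ is $\mu_t$. A *mixture* is a countable convex combination $\sum_j\lambda_j\nu^j$ of flows, with weights independent of $t$. A mixture of flows of wealth processes is the flow of a wealth process, since the index $j$ can be drawn at time $0$. The same holds for continuous local martingales.

For a flow on $\mathbf R$ with bounded second moments, define the put function

$$\Pi(t,k)=\int(k-x)^+\,\mu_t(dx).$$

Such a flow is continuous for the Wasserstein distance $d_1$, and

$$|\Pi(t,k)-\Pi(s,k)|\le d_1(\mu_s,\mu_t),\qquad \int\phi\,d\mu_t=\int\phi''(k)\Pi(t,k)\,dk\quad(\phi\in C_c^\infty). \tag{4}$$

**Definition 2.** A flow on $\mathbf R$ is *tame* if $\sup_t\int x^2\,d\mu_t<\infty$ and there is a continuous nondecreasing function $A$, with $A(0)=0$, such that

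$$t\mapsto\Pi(t,k)+A(t)\ \text{ is nondecreasing for every }k.$$

It is *absolutely tame* if, in addition, $A$ is absolutely continuous and so is $\Pi(\cdot,k)$ for almost every $k$.

When $A=0$ and the mean is constant, this is Kellerer's condition. A flow with bounded second moments that is absolutely continuous for $d_1$ is absolutely tame, by (4).

**3. Preliminary results.** The first lemma is the superposition principle of Bogachev, Röckner and Shaposhnikov [2, Theorem 1.1], combined with the usual passage from martingale problems to weak solutions [14, Section 5.4].

**Lemma 1.** *Let $\mu$ be a flow on $\mathbf R^n$. Let $b(t,x)\in\mathbf R^n$ and $\eta(t,x)\in\mathbf R^{n\times n}$ be Borel, and put $a=\eta\eta^\top$. Assume that*

$$\int_0^T\!\!\int\Big(\frac{\|a\|}{(1+|x|)^2}+\frac{|b|}{1+|x|}\Big)d\mu_t\,dt<\infty, \tag{5}$$

*and that, for all $t$ and all $\phi\in C_c^\infty$,*

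$$\int\phi\,d\mu_t-\int\phi\,d\mu_0=\int_0^t\!\!\int\big(\tfrac12\operatorname{tr}(a\nabla^2\phi)+b\cdot\nabla\phi\big)\,d\mu_s\,ds. \tag{6}$$

*Then $dX=b(t,X)\,dt+\eta(t,X)\,dW$ has a weak solution with the flow $\mu$.*

We also use the Bichteler–Dellacherie theorem on changes of measure [4, VII.58]. It states that for every $\mathbf R^n$-valued semimartingale $Y$ on $[0,T]$ there is a probability $\mathbf Q\sim\mathbf P$ under which

$$Y=Y_0+N+B, \tag{7}$$

where $Y_0\in L^2$, $N$ is a square-integrable martingale, and $B$ is predictable with square-integrable total variation.

**Lemma 2.** *Let $Y$ be a càdlàg semimartingale in $\mathbf R^n$ that is continuous in probability. Then $\mathbf P=\sum_j\lambda_j\mathbf P^j$, where the probabilities $\mathbf P^j$ are equivalent to $\mathbf P$, satisfy $\sup_t\mathbf E^j|Y_t|^2<\infty$, and each have the following properties.*

(i) *There is a continuous nondecreasing function $A$ such that, for all predictable $H$ with $|H|\le1$,*

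$$\Big|\mathbf E^j\int_s^tH\cdot dY\Big|\le A(t)-A(s).$$

(ii) *If $Y$ is an Itô process and $Y_t$ has a density for almost every $t$, there are integrable functions $M(t,x)$ and $J(t,x)$, with values in the positive semidefinite matrices and in $\mathbf R^n$, such that*

$$\mathbf E^j\phi(Y_t)-\mathbf E^j\phi(Y_0)=\int_0^t\!\!\int\big(\operatorname{tr}(M\nabla^2\phi)+J\cdot\nabla\phi\big)\,dx\,ds \tag{8}$$

*for all $\phi\in C^2$ with bounded first and second derivatives.*

P r o o f. Take $\mathbf Q$ as in (7) and put $\Lambda=d\mathbf P/d\mathbf Q$. The variables $Z^j=(\Lambda/(1+\Lambda))^j$, $j\ge1$, lie in $(0,1)$ and have sum $\Lambda$. Set $\lambda_j=\mathbf E_{\mathbf Q}Z^j$ and $\mathbf P^j=\lambda_j^{-1}Z^j\mathbf Q$. The bound on the second moments follows from (7).

Fix $j$, write $Z=Z^j$, and denote by the same letter the martingale $\mathbf E_{\mathbf Q}[Z\mid\mathcal F_t]$. For bounded predictable $H$,

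$$\lambda_j\mathbf E^j\int_s^tH\cdot dY=\mathbf E_{\mathbf Q}\int_s^tH\cdot d[Z,N]+\mathbf E_{\mathbf Q}\Big[Z\int_s^tH\cdot dB\Big]. \tag{9}$$

Thus the inequality in (i) holds with

$$A(t)=\lambda_j^{-1}\mathbf E_{\mathbf Q}\int_0^t\big(|d[Z,N]|+|dB|\big),$$

which is finite by the Kunita–Watanabe inequality. For fixed $t$ we have $\Delta Y_t=0$ a.s. Hence $\Delta B_t=\mathbf E_{\mathbf Q}[\Delta Y_t\mid\mathcal F_{t-}]=0$ and $\Delta N_t=0$, so $A$ is continuous.

In case (ii), $Y$ is an Itô process under $\mathbf Q$ by Girsanov's theorem. Write $dB=\beta\,dt$, $d\langle N\rangle=\gamma\,dt$ and $d[Z,N]=\zeta\,dt$. By Itô's formula and (9), the left side of (8) equals

$$\lambda_j^{-1}\int_0^t\mathbf E_{\mathbf Q}\big[\tfrac12Z\operatorname{tr}(\gamma_s\nabla^2\phi(Y_s))+(Z\beta_s+\zeta_s)\cdot\nabla\phi(Y_s)\big]\,ds.$$

The processes $Z\gamma$ and $Z\beta+\zeta$ are integrable for $ds\otimes\mathbf Q$, and the image of this measure under $(s,\omega)\mapsto(s,Y_s)$ is absolutely continuous. Conditioning on $(s,Y_s)$ gives $M$ and $J$. Lemma 2 is proved.

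**Lemma 3.** *If $\mu$ is a mixture of tame flows, it is a mixture of tame flows whose laws are equivalent to $\mu_t$ at every date $t$. The same holds for absolutely tame flows.*

P r o o f. Let $\mu=\sum_{j\ge1}\lambda_j\nu^j$, with put functions $\Pi^j$ and functions $A^j$ as in Definition 2. Splitting a term if necessary, we may suppose that all $\lambda_j>0$. Choose $\varepsilon_j\in(0,1)$ with

$$\varepsilon_j\Big(A^j(T)+\sup_t\int x^2\,d\nu_t^j\Big)\le1,$$

and put $\nu^*=\sum_j\varepsilon_j\lambda_j\nu^j$. Then $\nu_t^*$ is equivalent to $\mu_t$. Up to normalization, $\nu^*$ is tame with the function $\sum_j\varepsilon_j\lambda_jA^j$.

In the absolutely tame case, the functions $A^j$ and $\Pi^j(\cdot,k)-\Pi^j(0,k)+A^j$ are nondecreasing and absolutely continuous for almost every $k$. A convergent series of such functions is absolutely continuous, so $\nu^*$ is absolutely tame.

The flows $(1-\varepsilon_j)\lambda_j\nu^j+2^{-j}\nu^*$ have sum $\mu$, and it remains to normalize them. Lemma 3 is proved.

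**Lemma 4.** *Let $p,h\ge0$ be Borel functions of $(t,k)$ such that*

$$\int(1+k^2)p(t,k)\,dk\le C_0,\qquad H(t):=\int\frac{h(t,k)}{1+k^2}\,dk<\infty.$$

*Then the equation*

$$G(t,k)=\int_{-\infty}^k\sqrt{2p(t,x)\big(h(t,x)+\theta_tG(t,x)\big)}\,dx \tag{10}$$

*has a Borel solution with $0\le G\le C(1+H(t))$, where $C$ depends only on $C_0$ and $\sup\theta$.*

P r o o f. Start from $G_0=0$ and iterate the right side of (10). The iterates are Borel and increase. If $G_n(t,\cdot)\le g$, the Cauchy–Schwarz inequality gives

$$G_{n+1}(t,\cdot)\le\sqrt{2C_0(H(t)+\pi\theta_tg)}.$$

This is at most $g$ when $g=C(1+H(t))$ and $C$ is large. Monotone convergence completes the proof.

**4. Necessary conditions of attainability.**

**Theorem 1.** (i) *The flow of a real càdlàg semimartingale that is continuous in probability is a mixture of tame flows.*

(ii) *The flow of a real Itô process that has a density at almost every date is a mixture of absolutely tame flows.*

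P r o o f. Let $Y$ be the process. Its flow is the mixture of its flows under the probabilities $\mathbf P^j$ of Lemma 2. Fix $j$ and let $\Pi$ be the put function under $\mathbf P^j$.

The Meyer–Tanaka formula gives

$$(k-Y_t)^+-(k-Y_s)^+\ge-\int_s^t\mathbf 1_{\{Y_{r-}\le k\}}\,dY_r.$$

Taking expectations and using Lemma 2(i) proves (i).

For (ii), apply (8) to $\phi(x)=\int\psi(k)(k-x)^+dk$, where $\psi$ is continuous with compact support. Here $\phi''=\psi$ and $\phi'(x)=-\int_x^\infty\psi$. We obtain

$$\Pi(t,k)-\Pi(0,k)=\int_0^t\Big(M(s,k)-\int_{-\infty}^kJ(s,x)\,dx\Big)ds$$

for each $t$ and almost every $k$. By continuity in $t$, the exceptional set of $k$ can be chosen independent of $t$. Since $M\ge0$ and $\Pi$ is continuous in $k$, the flow is absolutely tame with $A(t)=\int_0^t\!\int|J|\,dx\,ds$. The theorem is proved.

These conditions are real restrictions, even for densities comparable to a fixed Gaussian one.

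**Example.** Let $\varphi$ be the standard normal density. Put $p(0,\cdot)=\varphi$ and

$$p(t,x)=\varphi(x)\big(1+\tfrac12\sin(x/t)\cos(t^{-3})\big),\qquad t>0.$$

These are probability densities, and they form a flow by the Riemann–Lebesgue lemma. Suppose that a semimartingale $Y$ has this flow.

Let $t_i=(\pi i)^{-1/3}$ and $\Delta_i=Y_{t_i}-Y_{t_{i+1}}$. We have $1/t_{i+1}-1/t_i\to0$ and

$$\int\varphi(x)\sin(ax)\sin(bx)\,dx=\tfrac12\big(e^{-(a-b)^2/2}-e^{-(a+b)^2/2}\big).$$

It follows that

$$\big|\mathbf E\sin(Y_{t_i}/t_i)-\mathbf E\sin(Y_{t_{i+1}}/t_i)\big|\to\tfrac12.$$

Hence $U_i=\min(1,|\Delta_i|/t_i)$ satisfies $\mathbf EU_i\ge1/5$ for large $i$. The average of $U_i^2$ over $n<i\le2n$ lies in $[0,1]$ and has mean at least $1/25$. With probability at least $1/50$ it is therefore at least $1/50$, and then

$$\sum_{n<i\le2n}\Delta_i^2\ge nt_{2n}^2/50\longrightarrow\infty.$$

But by (7) these sums are bounded in $L^1(\mathbf Q)$, hence in $\mathbf P$-probability. So no semimartingale has this flow.

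**5. Sufficient conditions of attainability.** We first give an explicit strategy for absolutely tame flows.

**Proposition 1.** *Let $\mu$ be absolutely tame, and let $\mu_t$ have an almost everywhere positive density $p(t,\cdot)$ for almost every $t$. Put*

$$h=1+\dot A+\partial_t\Pi,\qquad\eta=\sqrt{2(h+\theta G)/p}, \tag{11}$$

*where $G$ is given by Lemma 4. Then the equation*

$$dX_t=\eta(t,X_t)(dW_t+\theta_t\,dt) \tag{12}$$

*has a weak solution with the flow $\mu$. This solution satisfies $\mathbf E\int_0^T\eta(t,X_t)^2dt=\infty$.*

P r o o f. We take Borel versions of $p$ and $h$, and we ignore a null set of dates. By Definition 2 we have $h\ge1$, and by (4)

$$\int_0^Th(t,k)\,dt\le T+A(T)+d_1(\mu_0,\mu_T)\quad\text{for almost every }k.$$

Thus the function $H$ of Lemma 4 is integrable on $[0,T]$, and the lemma applies. By (10) and (11), $\partial_kG=\eta p$. Therefore

$$\int\frac{\eta^2p}{(1+|k|)^2}\,dk+\int\theta_t\eta p\,dk\le C'(1+H(t))$$

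for a constant $C'$. This gives (5) with $b=\theta\eta$.

For $\phi\in C_c^\infty$, integration by parts yields

$$\int\big(\tfrac12\eta^2\phi''+\theta\eta\phi'\big)p\,dk=\int(h+\theta G)\phi''\,dk-\theta\int G\phi''\,dk=\int h\phi''\,dk.$$

Since $1+\dot A$ does not depend on $k$ and $\int\phi''=0$, the last integral equals $\int\phi''\partial_t\Pi\,dk$. Together with (4), this is (6), so Lemma 1 applies. Finally, $\mathbf E\eta(t,X_t)^2\ge2\int h\,dk=\infty$ for almost every $t$. The proposition is proved.

For instance, let $\theta=0$ and $c\ge0$, and let $p(t,\cdot)$ and $F(t,\cdot)$ be the density and distribution function of $N(ct,t)$. With $A(t)=ct$ we get

$$\eta^2=1+\frac{2(1+c(1-F))}{p}.$$

The solution of (12) is then a continuous local martingale with the marginals of Brownian motion with drift $c$.

**Theorem 2** (Necessary and sufficient conditions of attainability). *Let $\mu$ be a flow on $\mathbf R$ such that $\mu_t$ is equivalent to Lebesgue measure for almost every $t$. The following are equivalent:*

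(a) *$\mu$ is the flow of a wealth process;*

(b) *$\mu$ is the flow of an Itô process;*

(c) *$\mu$ is a mixture of absolutely tame flows.*

*In particular, for such flows, (a) does not depend on the market price of risk $\theta$.*

P r o o f. A wealth process is an Itô process, so (a) implies (b). Theorem 1(ii) shows that (b) implies (c). Assume (c). By Lemma 3, the components can be chosen with positive densities at almost every date. Proposition 1 gives a wealth process for each component, and mixing these processes gives (a). The theorem is proved.

**Corollary 1.** *Let $p$ be continuous and positive on $[0,T]\times\mathbf R$, with $\int p(t,x)\,dx=1$ for all $t$. Then some wealth process has the density $p(t,\cdot)$ at every date $t$.*

P r o o f. The densities form a flow by Scheffé's lemma. We verify (c).

Let $f\ge0$ be continuous, with $\int f(t,x)\,dx=c>0$ for all $t$. Put

$$f_n(t,x)=(1-|x|/n)^+\min_{0\le s\le T}\big(f(s,x)+n|t-s|\big).$$

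These functions are continuous, have compact support, are uniformly Lipschitz in $t$, and increase to $f$. By Dini's theorem there is an $n$ such that $c_n(t)=\int f_n(t,x)\,dx>c/2$ for all $t$.

The function $q=cf_n/(2c_n)$ is continuous, has compact support, and is uniformly Lipschitz in $t$. It satisfies $0\le q\le f$ and has mass $c/2$ at every date. After normalization it is a $d_1$-Lipschitz flow, hence an absolutely tame one.

Apply this construction to $p$, then to $p-q$, and so on. The remaining mass is halved at each step, so $p$ is a mixture of absolutely tame flows. The corollary is proved.

Thus $N(w(t),1)$ is the flow of a wealth process for every continuous function $w$, however irregular. The example of Section 4 shows that continuity of $p$ cannot be replaced by weak continuity of the flow.

**6. Sufficient conditions in the Brownian filtration.** For regular flows, no additional randomness is needed.

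**Theorem 3.** *Let $\mu$ be a flow with bounded second moments and $\mu_0=\delta_{m_0}$. Assume that $\Pi$ is of class $C^3$ on $(0,T]\times\mathbf R$, and that on this set*

$$p=\partial_k^2\Pi>0,\qquad|\partial_t\Pi(t,k)|\le\kappa(t),$$

*where $\kappa$ is continuous on $(0,T]$ and integrable. Define $\eta$ by (11) with $\dot A=\kappa$. Then (12) with $X_0=m_0$ has a unique strong solution, and this solution has the flow $\mu$.*

P r o o f. The flow is absolutely tame, so Proposition 1 gives a weak solution with the flow $\mu$. By the Yamada–Watanabe theorem [14, Section 5.3], it is enough to prove pathwise uniqueness.

We have $1\le h\le1+2\kappa$. By Lemma 4 and (10), the functions $G$ and $\partial_kG$ are bounded on compact subsets of $(0,T]\times\mathbf R$. Hence $\eta$ is Lipschitz in $k$ on these sets. The only difficulty is at $t=0$.

Let $X$ and $X'$ be solutions starting from $m_0$ and driven by the same $W$. Put $D=X-X'$. Then $dD=\ell D\,(dW+\theta\,dt)$ on $(0,T]$, where the paths of $\ell$ are bounded on each $[s,T]$ with $s>0$. Therefore

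$$D_t=D_s\exp\Big(\int_s^t\ell\,(dW+\theta\,dr)-\frac12\int_s^t\ell^2\,dr\Big),\qquad0<s<t.$$

So each path of $D$ is identically zero or has a constant strict sign on $(0,T]$.

Under the equivalent probability that makes $W+\int\theta\,dt$ a Brownian motion, $D$ is a continuous local martingale starting from $0$. It is a time-changed Brownian motion, so almost every path is identically zero or takes both signs. Hence $D=0$. The theorem is proved.

**7. Model without risk premium.** Let $\theta=0$. If the bracket is not required to be absolutely continuous, we can dispense with densities and allow the original process to jump. The idea of deriving continuity from non-crossing and a condition on the supports is due to Lowther [16], [17]. Below we use it in a quantitative form.

**Theorem 4.** *Let $\mu$ be a flow on $\mathbf R$ such that $\mu_t$ has support $\mathbf R$ for every $t\in(0,T]$. The following are equivalent:*

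(a) *$\mu$ is the flow of a continuous local martingale;*

(b) *$\mu$ is the flow of a càdlàg semimartingale that is continuous in probability;*

(c) *$\mu$ is a mixture of tame flows.*

P r o o f. Clearly (a) implies (b), and (b) implies (c) by Theorem 1(i). By Lemma 3, it remains to prove (a) when $\mu$ itself is tame.

*Step 1. Approximation.* Extend $\mu$ and $A$ as constants on each side of $[0,T]$. Convolve them in time with a smooth probability kernel supported in $[-\varepsilon,\varepsilon]$, and convolve $\mu$ in space with $N(0,\varepsilon)$. For $0<\varepsilon\le1$ this gives absolutely tame flows $\mu^\varepsilon$ with smooth positive densities $p^\varepsilon$ and uniformly bounded second moments. Moreover,

$$\sup_td_1(\mu_t^\varepsilon,\mu_t)\to0\qquad(\varepsilon\to0).$$

The function $\eta^\varepsilon=\sqrt{2h^\varepsilon/p^\varepsilon}$ of (11) is smooth and positive on $[0,T]\times\mathbf R$. The equation $dX=\eta^\varepsilon(t,X)\,dW$ does not explode from any starting point. Indeed, an exploding solution would be a time-changed Brownian motion with unbounded bracket. It would accumulate infinite bracket in $[-1,1]$ in finite time, although $\eta^\varepsilon$ is bounded there.

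The equation therefore defines a strong Markov family $\mathbf P_{s,x}$, and solutions driven by the same $W$ keep their order. By Proposition 1, the solution $X=X^\varepsilon$ with initial law $\mu_0^\varepsilon$ has the flow $\mu^\varepsilon$. All time intervals below are truncated at $T$.

*Step 2. Estimates at fixed dates.* By (4) and the continuity of $A$, there is a nondecreasing function $\omega$, independent of $\varepsilon$, with $\omega(0+)=0$ and

$$2\int_s^th^\varepsilon(r,k)\,dr\le\omega(t-s)\quad\text{for all }k.$$

Hence, for every Borel $\psi\ge0$,

$$\mathbf E\int_s^t\psi(X)\,d\langle X\rangle\le\omega(t-s)\int\psi(k)\,dk. \tag{13}$$

Apply Itô's formula to $V(x)=\sqrt{1+x^2}$, for which $\int V''=2$, and stop when $|X|\ge L$. By (13),

$$\mathbf P\Big(\sup_t|X_t|\ge L\Big)\le\frac{\mathbf EV(X_0)+\omega(T)}{L}\le\frac CL. \tag{14}$$

Next let $I$ be an interval, and stop when $|X-X_s|$ reaches $\delta$. The Itô isometry and (13) give

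$$\mathbf P\Big(X_s\in I,\ \sup_{s\le t\le s+r}|X_t-X_s|\ge\delta\Big)\le\frac{(|I|+2\delta)\,\omega(r)}{\delta^2}. \tag{15}$$

*Step 3. Estimates from a fixed point.* If the solution starting at $(s,x)$ reaches $x+2\delta$, then every solution starting at $(s,y)$ with $x<y<x+\delta$ has risen by at least $\delta$. Integrate in $y$ against $\mu_s^\varepsilon$ and use (15) with $I=(x,x+\delta)$:

$$\mathbf P_{s,x}\Big(\sup_{s\le t\le s+r}X_t\ge x+2\delta\Big)\,\mu_s^\varepsilon\big((x,x+\delta)\big)\le\frac{3\omega(r)}\delta.$$

The symmetric bound holds for downward moves.

Fix $t_0>0$. The integral against $\mu_s$ of a tent function supported in $[x,x+\delta]$ is positive and continuous in $(s,x)\in[t_0,T]\times\mathbf R$. So there is a $c>0$ such that, for all small $\varepsilon$,

$$\mu_s^\varepsilon\big((x,x+\delta)\big)\ge c\qquad(t_0\le s\le T,\ |x|\le L+\delta).$$

Consequently,

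$$\mathbf P_{s,x}\Big(\sup_{s\le t\le s+r}|X_t-x|\ge2\delta\Big)\le\frac{6\omega(r)}{c\delta}\qquad(t_0\le s\le T,\ |x|\le L). \tag{16}$$

*Step 4. Passage to the limit.* Let $\tau$ be a stopping time and $r\le t_0$. On $\{\tau\ge t_0\}$ use the strong Markov property and (16). On $\{\tau<t_0\}$ use (15) with $s=0$ and $I=[-L,L]$. Together with (14), this gives

$$\mathbf P\Big(\sup_{\tau\le t\le\tau+r}|X_t-X_\tau|\ge2\delta\Big)\le\frac CL+\frac{(2L+2\delta)\,\omega(2t_0)}{\delta^2}+\frac{6\omega(r)}{c\delta}.$$

Choose $L$ large, then $t_0$ small, then $r$ small. Aldous's criterion [13, VI.4.5] shows that the continuous processes $X^{1/n}$ are tight in $C[0,T]$. Every limit has the flow $\mu$. A limit in law of continuous local martingales is a local martingale [13, IX.1.17]. The theorem is proved.

Some assumption on the supports is needed. By Fatou's lemma, a nonnegative local martingale cannot have a finite, strictly increasing mean.

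The next result is for the $n$-dimensional state equation of [1] with $b=0$ and $\sigma(t,x,v)=v$.

**Theorem 5.** *Let $Y$ be an Itô process in $\mathbf R^n$ whose law is equivalent to Lebesgue measure at almost every date. Then, on some filtered probability space, there is a process $X_t=X_0+\int_0^tv_s\,dW_s$ with the same flow. Here $W$ is an $n$-dimensional Brownian motion and $v$ takes values in $\mathbf R^{n\times n}$.*

P r o o f. By mixing, it is enough to treat the flow $\nu$ of $Y$ under one of the probabilities $\mathbf P^j$ of Lemma 2. This flow has a positive density $q$ at almost every date and satisfies (8). Integrating in the $i$th coordinate only, put

$$D_i(t,x)=\int_{-\infty}^{x_i}J_i^-\,dx_i'+\int_{x_i}^\infty J_i^+\,dx_i'.$$

Then $D_i\ge0$ and $\partial_iD_i=-J_i$. Hence $\int D_i\,\partial_i^2\phi\,dx=\int J_i\,\partial_i\phi\,dx$ for $\phi\in C_c^\infty$. Therefore $\nu$ satisfies (6) with $b=0$ and

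$$a=\frac2q\big(M+\operatorname{diag}(D_1,\dots,D_n)\big).$$

Condition (5) holds because $M$ and $J$ are integrable and

$$\int\frac{D_i}{(1+|x|)^2}\,dx\le2\int|J_i|\,dx.$$

Lemma 1, with $\eta=a^{1/2}$, completes the proof.

**8. Application to cash flow valuation.** We now work in the Brownian filtration, with $x_0=m_0$. In [1, Section 8], a strategy is an adapted pair $(c,u)$, where $c_tx_t$ is paid to the policyholder and is not deducted in (1). The strategy is admissible if (2) holds and the total discounted payout is square-integrable. No sign is imposed on $c$.

The criterion (50) of [1] is to be maximized. It is the sum of

$$-\frac\delta2\,\mathbf E(x_T-a)^2,\qquad\delta>0,$$

and of terms that depend only on the stream $cx$, including the initial value of the backward equation.

Classical doubling is enough to threaten a problem posed in this way. One might hope to exclude it by a stronger moment condition on the wealth. Theorem 3 shows that this cannot succeed.

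**Corollary 2.** *Let $\Phi:\mathbf R\to[0,\infty)$ be Borel and locally bounded, and let $\varepsilon>0$. For every admissible strategy $(c,u)$ there is an admissible strategy $(c',u')$, with wealth $x'$, such that $c'x'=cx$ almost everywhere and*

$$\mathbf Ex_T'=a,\qquad\mathbf E(x_T'-a)^2<\varepsilon,\qquad\sup_{0\le t\le T}\mathbf E\,\Phi(x_t')<\infty.$$

P r o o f. Let $w$ be the affine function with $w(0)=m_0$ and $w(T)=a/R_T$. Choose $K$ such that $R_t(|w(t)|+\sqrt t\,|z|)\le K(1+|z|)$ for all $t$ and $z$. Let $\Gamma$ have a smooth, positive, even density decreasing so fast that

$$\mathbf E\Gamma^2+\mathbf E\sup_{|y|\le K(1+|\Gamma|)}\Phi(y)<\infty.$$

For $0<s\le1$, let $\mu_t$ be the law of $w(t)+s\sqrt t\,\Gamma$. Theorem 3 applies with

$$\kappa(t)=|\dot w|+\frac{s\,\mathbf E|\Gamma|}{2\sqrt t}.$$

Let $X$ be the resulting strong solution and put $x'=RX$. Then (2) and the bound on $\Phi$ hold. Also $\mathbf Ex_T'=a$, and $\mathbf E(x_T'-a)^2=s^2TR_T^2\,\mathbf E\Gamma^2<\varepsilon$ for small $s$. Since $x_t'\ne0$ a.s. for each $t>0$, we can take $c'=cx/x'$. The corollary is proved.

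On the other hand, suppose that $\mathbf E\int_0^Tu_t^2\,dt<\infty$, and put $\xi=\exp(-\int_0^T\theta\,dW-\frac12\int_0^T\theta^2dt)$. Then $\mathbf E[\xi x_T]=m_0R_T$, and the Cauchy–Schwarz inequality gives

$$\mathbf E(x_T-a)^2\ge(a-m_0R_T)^2\exp\Big(-\int_0^T\theta_t^2\,dt\Big).$$

The affine feedback (64) of [1] is square-integrable, so it obeys this bound. Hence, when $a\ne m_0R_T$, it is not optimal in the class of Definition 2 of [1]. It remains non-optimal after adding any condition $\sup_t\mathbf E\Phi(x_t)<\infty$ of the above kind.

Finally, one-date laws cannot even certify that a given portfolio with positive densities is square-integrable. Let $X$ be a wealth process with $X_0\in L^2$, with $\mathbf E\int_0^T\alpha^2dt<\infty$, and with positive densities at almost every date. The proofs of Lemma 2(ii) and Theorem 1(ii), with $\mathbf Q=\mathbf P$ and $Z=1$, show that its flow is absolutely tame. Proposition 1 then gives a second wealth process with the same flow and $\mathbf E\int_0^T\alpha^2dt=\infty$.

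Two-date laws do suffice. By the Itô isometry in one direction and Fatou's lemma in the other,

$$\mathbf E\int_0^T\alpha_t^2\,dt<\infty\iff\sup\sum_i\mathbf E(X_{t_{i+1}}-X_{t_i})^2<\infty,$$

where the supremum is over the partitions of $[0,T]$. Adding this condition to Definition 2 of [1] restores the lower bound above.

## REFERENCES

1. *Bahlali S.* Necessary and sufficient conditions of optimality for optimal control problems of forward and backward systems. — Teor. Veroyatn. Primen., 2009, v. 54, № 4, p. 730–749.
2. *Bogachev V. I., Röckner M., Shaposhnikov S. V.* On the Ambrosio–Figalli–Trevisan superposition principle for probability solutions to Fokker–Planck–Kolmogorov equations. — J. Dynam. Differential Equations, 2021, v. 33, p. 715–739.
3. *Brunick G., Shreve S.* Mimicking an Itô process by a solution of a stochastic differential equation. — Ann. Appl. Probab., 2013, v. 23, p. 1584–1628.
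4. *Dellacherie C., Meyer P.-A.* Probabilities and Potential B. Amsterdam: North-Holland, 1982.
5. *Dudley R. M.* Wiener functionals as Itô integrals. — Ann. Probab., 1977, v. 5, p. 140–141.
6. *Dupire B.* Pricing with a smile. — Risk, 1994, v. 7, № 1, p. 18–20.
7. *Dybvig P. H.* Distributional analysis of portfolio choice. — J. Business, 1988, v. 61, p. 369–393.
8. *Ekström E., Tysk J.* Dupire's equation for bubbles. — Int. J. Theor. Appl. Finance, 2012, v. 15, № 6.
9. *Elworthy K. D., Li X.-M., Yor M.* The importance of strictly local martingales; applications to radial Ornstein–Uhlenbeck processes. — Probab. Theory Related Fields, 1999, v. 115, p. 325–355.
10. *Guo I., Langrené N., Loeper G., Ning W.* Portfolio optimization with a prescribed terminal wealth distribution. — arXiv:2009.12823.
11. *Gyöngy I.* Mimicking the one-dimensional marginal distributions of processes having an Itô differential. — Probab. Theory Related Fields, 1986, v. 71, p. 501–516.
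12. *Harrison J. M., Kreps D. M.* Martingales and arbitrage in multiperiod securities markets. — J. Econom. Theory, 1979, v. 20, p. 381–408.
13. *Jacod J., Shiryaev A. N.* Limit Theorems for Stochastic Processes. 2nd ed. Berlin: Springer, 2003.
14. *Karatzas I., Shreve S. E.* Brownian Motion and Stochastic Calculus. 2nd ed. New York: Springer, 1991.
15. *Kellerer H. G.* Markov-Komposition und eine Anwendung auf Martingale. — Math. Ann., 1972, v. 198, p. 99–122.
16. *Lowther G.* Fitting martingales to given marginals. — arXiv:0808.2319.
17. *Lowther G.* Limits of one-dimensional diffusions. — Ann. Probab., 2009, v. 37, p. 78–106.
18. *Kotani S.* On a condition that one-dimensional diffusion processes are martingales. — Lecture Notes in Math., 2006, v. 1874, p. 149–156.
19. *Monin P.* On a dynamic adaptation of the Distribution Builder approach to investment decisions. — arXiv:1301.0907.
20. *Pammer G., Robinson B. A., Schachermayer W.* A regularized Kellerer theorem in arbitrary dimension. — arXiv:2210.13847.
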